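\documentclass[twocolumn]{autart}
\usepackage{times,amsmath,amssymb,booktabs,graphicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A Speed Limit for the Stabilization of Age-Structured Competing Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two competing age-structured populations can be stabilized at coexistence by harvesting one of them. This work determines how fast, for the model of Veil, Krsti\'c, McNamee and Sawodny, in which ages are bounded by $A$ and all ages are equally vulnerable to harvesting and competition. The optimal local decay rate is the smaller of the spectral gaps of the two birth kernels. For every continuous kernel with generation time $T$ and maturation age $\alpha\ge0$, the gap $\sigma$ is shown to satisfy $\sinh(\sigma\tau)\le\sigma A$, where $\tau=\max\{\alpha,e^{-\gamma}T\}$ and $\gamma$ is Euler's constant. Kernels built from the largest coordinate of a Dirichlet vector attain this inequality up to a factor $2+o(1)$ as $A/\tau\to\infty$. Hence, among populations with $A\le LT$, the best decay exponent per generation is $e^{\gamma}(\ln L+\ln\ln L)+O(1)$ as $L\to\infty$. Because only one species is harvested, the limit also binds the pair of lumped measurements, under a nondegeneracy condition on the sensors. The weighted kernel condition behind the existing Lyapunov functionals, in contrast, never certifies an exponent above $2$ per generation.
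\end{abstract}

\end{frontmatter}

\section{Introduction}

An age-structured population remembers its past. An unusually large cohort has unusually many offspring, and the resulting wave of births returns, damped, in each generation. Harvesting that removes all ages at the same rate changes the size of the population but leaves these waves intact. Their damping therefore decides how quickly a bioreactor or an ecosystem can be brought to rest.

\textbf{Feedback control related work.}
Karafyllis and Krsti\'c \cite{KK} split a \textbf{single-population} model into an actuated ordinary differential equation (ODE) and an autonomous integral delay equation (IDE), and built Lyapunov functionals for the latter. Later studies treat tracking \cite{Schmidt}, predator--prey systems \cite{VeilPP,Neural} and substrate dynamics \cite{Substrate}. Veil, Krsti\'c, McNamee and Sawodny \cite{Veil} stabilize two \textbf{competing populations} by harvesting one of them. Part~4 of their Theorem~2 guarantees a decay rate in terms of the feedback gains and of decay exponents of the two IDEs. It leaves open how large those exponents can be. The limits of removal found in \cite{Arezki} concern a different quantity, the real Malthusian root.

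\textbf{Spectral related work.}
It is classical that the complex roots of the Lotka--Sharpe equation govern the waves \cite{Feller}. Demographers have approximated these roots and studied the role of pre-reproductive ages \cite{Coale,Wachter}, and rates for given renewal laws are studied in, e.g., \cite{Giacomin,Boyer}. The closest extremal result known to us is due to Kirkland \cite{Kirkland}, who bounds the modulus of the subdominant eigenvalue of a stochastic matrix from below in terms of its order and girth. Our bound in terms of the maturation age is a continuous-age relative of his. We know of no earlier bound of the present kind in terms of the generation time, and of no birth kernels shown to attain either bound.

\textbf{Contribution.}
For the model of \cite{Veil} with continuous kernels, the local decay rate is optimized over all inputs and then over all birth kernels. The first step is short: the optimum is the smaller of two spectral gaps (Theorem~\ref{thm:rate}). The main results concern the second step. Every gap $\sigma$ obeys
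\begin{equation}\label{eq:main}
\sinh(\sigma\tau)\le\sigma A,\qquad \tau=\max\{\alpha,\,e^{-\gamma}T\},
\end{equation}
where $A$ is the maximum age, $\alpha$ the maturation age, $T$ the generation time and $\gamma=0.577\ldots$ Euler's constant (Theorem~\ref{thm:limit}). Fast stabilization thus requires an exponentially long life. Conversely, explicit kernels reach any rate, with a maximum age that is asymptotically at most twice what \eqref{eq:main} demands (Theorem~\ref{thm:sharp}). In particular, the constant $e^{-\gamma}$ cannot be increased. Table~\ref{tab:compare} compares the outcome with what the Lyapunov functionals of \cite{KK,Veil} can certify.

Several tools are borrowed. Lemma~\ref{lem:half} adapts an argument familiar from the Erd\H{o}s--Lax inequality \cite{Lax}. Testing against positive definite functions is standard in Tur\'an's power sum method \cite{Montgomery}. The construction uses Kingman's Dirichlet approximation \cite{Kingman} and is guided by Dickman's function \cite{Tenenbaum}, which is also the benchmark in the oscillation theorems of \cite{GS}.

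\begin{table}[t]
\centering
\caption{Decay exponent per generation, optimized over birth kernels with $A\le LT$, as $L\to\infty$.}
\label{tab:compare}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lll}
\toprule
Exponent & Value & Shown in\\
\midrule
Certified by condition \eqref{eq:cert} of \cite{KK,Veil} & at most $2$ & Prop.~\ref{prop:cert}\\
Best possible & $e^\gamma(\ln L+\ln\ln L)+O(1)$ & Thm.~\ref{thm:sharp}\\
\bottomrule
\end{tabular}}
\end{table}

\emph{Organization.} Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} reduces the control question to the spectral gap. Section~\ref{sec:limit} proves \eqref{eq:main}, Section~\ref{sec:fast} constructs the fast kernels, and Section~\ref{sec:numbers} gives numerical values.

\section{Population Model}\label{sec:model}

For $i\in\{1,2\}$ and $j=3-i$, the densities $x_i(a,t)$ at age $a\in[0,A]$ obey \cite{Veil}
\begin{subequations}\label{eq:sys}
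\begin{align}
x_i'+\dot x_i&=-x_i\Big[\mu_i(a)+\int_0^A b_i(s)x_j(s,t)\,ds+u_i(t)\Big],\\
x_i(0,t)&=\int_0^A k_i(a)x_i(a,t)\,da,\label{eq:bc}
\end{align}
\end{subequations}
where $u_1=0$ and $u_2=u$ is the harvesting rate. The lumped measurements are $y_i(t)=\int_0^Aq_i(a)x_i(a,t)\,da$. The functions $\mu_i,k_i,b_i,q_i$ are continuous, nonnegative and not identically zero. The state space $\mathcal F$ consists of the pairs of positive continuous profiles satisfying \eqref{eq:bc}, with the maximum norm. Solutions are understood along characteristics. An \emph{input} is any locally integrable $u$, so that the lower bounds below hold even if negative harvesting is allowed.

\subsection{Equilibrium}

Let $\zeta_i$ be the real number for which
\[
\tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i(s)+\zeta_i)ds}
\]
has integral one. Assume $\zeta_1>0$ and $0<u^*<\zeta_2$. The equilibrium for $u=u^*$ is $x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i+\zeta_i)}$, scaled so that
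\[
\lambda_1:=\int_0^Ab_2x_1^*\,da=\zeta_2-u^*,\quad
\lambda_2:=\int_0^Ab_1x_2^*\,da=\zeta_1 .
\]
Its measurements are denoted by $y_i^*$, and the distance to it is
\[
d(t)=\max_{i}\max_{a\in[0,A]}\Big|\ln\frac{x_i(a,t)}{x_i^*(a)}\Big| .
\]

A \emph{kernel} is a continuous probability density $p$ on $[0,A]$, extended by zero. Every kernel occurs as $\tilde k_i$, for any prescribed $\mu_i$ and $\zeta_i$. For any probability density $p$ on $[0,A]$, put
\[
K(a)=\int_a^Ap(s)\,ds,\qquad T=\int_0^Aap(a)\,da .
\]
The \emph{generation time} $T$ is the mean age of parents at equilibrium. The \emph{maturation age} $\alpha\ge0$ is the left end of the support of $p$. Quantities belonging to $p=\tilde k_i$ carry the index $i$.

\subsection{System Transformation}

Let $\bar b_j=b_jx_i^*/\lambda_i$ and $\bar q_i=q_ix_i^*/y_i^*$.

\begin{proposition}[Transformation \cite{KK,Veil}]
Define $e^{\eta_i}=T_i^{-1}\int_0^AK_i\,x_i/x_i^*\,da$. Then
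\[
x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big),
\]
where, for $t\ge0$, $\psi=\psi_i$ satisfies
\begin{equation}\label{eq:ide}
\begin{split}
&\psi(t)=\int_0^Ap(a)\psi(t-a)\,da,\\
&\int_0^AK(a)\psi(t-a)\,da=0
\end{split}
\end{equation}
with $p=\tilde k_i$. Moreover,
\begin{subequations}\label{eq:ode}
\begin{align}
\dot\eta_1&=\lambda_2\big(1-e^{\eta_2}(1+w_2)\big),\\
\dot\eta_2&=\lambda_1\big(1-e^{\eta_1}(1+w_1)\big)+u^*-u,\\
Y_i&:=y_i/y_i^*=e^{\eta_i}(1+\delta_i),
\end{align}
\end{subequations}
where $w_i(t)=\int_0^A\bar b_j(a)\psi_i(t-a)\,da$ and $\delta_i(t)=\int_0^A\bar q_i(a)\psi_i(t-a)\,da$.
\end{proposition}

\begin{pf}
Along characteristics, $x_i/x_i^*$ grows at the age-independent rate $g_i=\zeta_i-u_i-\int b_ix_j$. It therefore equals $e^{\int_0^tg_i}\,n_i(t-a)$, and by \eqref{eq:bc} the function $n_i$ solves the first equation of \eqref{eq:ide}. Differentiation shows that $\int K_i(a)n_i(t-a)\,da$ is constant. Hence $\dot\eta_i=g_i$, and the rest is substitution.
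\hfill$\Box$\end{pf}

On bounded time intervals, \eqref{eq:ode} bounds $\eta$ from above and then from below, so solutions exist for all $t\ge0$. Since $e^{\eta_i}$ is an average of $x_i/x_i^*$, the history $\psi_{i,t}=\psi_i(t-\cdot)$ satisfies
\begin{equation}\label{eq:dpsi}
|\eta_i(t)|\le d(t),\qquad\|\psi_{i,t}\|_\infty\le e^{2d(t)}-1 .
\end{equation}
Near the equilibrium, $d$ is thus equivalent to the norm $|\eta|+\|\psi_1\|_\infty+\|\psi_2\|_\infty$ used in \cite{Veil}.

\subsection{Spectral Gap}

Write $\hat\phi(z)=\int_0^\infty\phi(t)e^{zt}dt$, and define the entire functions
\[
f=\hat p,\qquad F(z)=\hat K(z)=\frac{f(z)-1}{z},
\]
so that $F(0)=T$. The \emph{spectral gap} of $p$ is
\[
\sigma=\sigma(p)=\inf\{\re z:F(z)=0\}.
\]
By the Riemann--Lebesgue lemma, $f(z)\to0$ as $|z|\to\infty$ in each half-plane $\re z\le r$, so $F$ has finitely many zeros there. No zero is real, because $K\ge0$. None has $\re z\le0$, because there $|f(z)|<1$ unless $z=0$. Thus $\sigma>0$. Theorem~\ref{thm:limit}, whose proof does not use Section~\ref{sec:control}, shows that $\sigma<\infty$ for every kernel, so the infimum is attained.

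The Paley--Wiener theorem \cite[Thm.~19.2]{Rudin} is used in the following form. Let $H^2_r$ be the space of functions analytic in $\re z<r$ whose $L^2$ norms on vertical lines are bounded. Then $H_r^2$ consists of the transforms $\hat\phi$ with $e^{rt}\phi\in L^2(0,\infty)$, and Plancherel's identity holds on the line $\re z=r$. The next lemma is classical \cite{Feller}.

\begin{lemma}\label{lem:decay}
For a kernel $p$ and $0<r<\sigma$, there is $M$ such that all continuous solutions of \eqref{eq:ide} satisfy $\|\psi_t\|_\infty\le Me^{-rt}\|\psi_0\|_\infty$.
\end{lemma}

\begin{pf}
On $t\ge0$ one has $\psi=p*\psi+\varrho$, where $\varrho(t)=\int_t^\infty p(a)\psi(t-a)\,da$ vanishes for $t>A$ and $|\varrho|\le\|\psi_0\|_\infty$. By Gronwall's inequality $\hat\psi$ exists far to the left, where it equals $\hat\varrho/(1-f)$. The second equation of \eqref{eq:ide} says $\hat\varrho(0)=0$. So the quotient is analytic on $\re z\le r$ and at most $2|\hat\varrho|$ in modulus outside a compact set, and it belongs to $H_r^2$. As $|1-f|$ is bounded below on $\re z=r$, it follows that $\|e^{rt}\psi\|_{L^2}\le C\|\psi_0\|_\infty$. The Cauchy--Schwarz inequality in \eqref{eq:ide} gives the claim.
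\hfill$\Box$\end{pf}

\section{Best Rate Under Feedback}\label{sec:control}

With both backstepping gains equal to $c$, the static output feedback of \cite{Veil} reads
\begin{multline}\label{eq:law}
u=u^*+\lambda_1(1-Y_1)\\
+\lambda_2c\Big[Y_2-\frac{Y_1^{c}}{Y_2}+\theta(1-Y_1^{c})\Big],\quad\theta>0.
\end{multline}
In \cite{Veil} it is shown to stabilize the linearization. For large $c$, no other input has a better local decay exponent.

\begin{theorem}\label{thm:rate}
Let $\sigma_i=\sigma(\tilde k_i)$ and $\sigma_*=\min\{\sigma_1,\sigma_2\}$.
\begin{enumerate}
\item For each initial state in an open dense subset of $\mathcal F$ there is $C>0$ such that $d(t)\ge Ce^{-\sigma_*t}$ for all $t\ge0$ and all inputs.
\item Let $F_i(z_0)=0$ and $\re z_0=\sigma_i$. Suppose that $\int_0^A\bar q_1e^{z_0a}da\neq0$ if $i=1$, and that $\int_0^A(\bar q_2-\bar b_1)e^{z_0a}da\neq0$ if $i=2$. Then there are initial states arbitrarily close to $x^*$ from which no input achieves
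\[
|y_1(t)-y_1^*|+|y_2(t)-y_2^*|=o(e^{-\sigma_it}).
\]
\item Apply \eqref{eq:law} to \eqref{eq:sys} with $c\ge\sigma_*/\lambda_2$. For every $r\in(0,\sigma_*)$ there are $M,d_0>0$ such that $d(0)\le d_0$ implies $u(t)>0$ and $d(t)\le Me^{-rt}d(0)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

For $i=1$, the hypothesis of Part~2 always holds if newborns are counted, since $q_1=k_1$ makes the integral equal to $f_1(z_0)=1$. Part~2 reflects the selective actuation. An input acting on each $\dot\eta_i$ could cancel the wave in both measurements, while a single input cannot.

\begin{pf}
\textbf{Claim 1: State.}
Choose $i$ and a zero $z_0$ of $F_i$ with $\re z_0=\sigma_*$. The function $\chi(a)=\int_a^A\tilde k_i(s)e^{z_0(s-a)}ds$ satisfies $\chi(0)=1$, $\chi(A)=0$ and $\chi'=-\tilde k_i-z_0\chi$. Consequently $\int_0^A\chi=0$, and
\[
Q(t)=\int_{t-A}^t\chi(t-s)\psi_i(s)\,ds
\]
solves $\dot Q=-z_0Q$. By \eqref{eq:dpsi}, $e^{2d(t)}-1\ge C_0e^{-\sigma_*t}$ with $C_0=|Q(0)|/\|\chi\|_{L^1}$. Concavity of the logarithm gives $d(t)\ge\frac12\ln(1+C_0)\,e^{-\sigma_*t}$.

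Now $Q(0)\ne0$ exactly when $\int_0^A\chi(a)x_i(a,0)/x_i^*(a)\,da\neq0$. This continuous linear functional does not vanish identically on the hyperplane \eqref{eq:bc}, which is dense in $L^1$. It is therefore nonzero on an open dense subset of $\mathcal F$.

\textbf{Claim 2: Measurements.}
Take $\eta(0)=0$, $\psi_j=0$ and $\psi_i(t)=\varepsilon\re e^{-z_0t}$ with small $\varepsilon>0$. This solves \eqref{eq:ide}. Suppose that both measurement errors are $o(e^{-\sigma_it})$. Since $w_2,\delta_1,\delta_2=O(e^{-\sigma_it})$, \eqref{eq:ode} gives
\begin{align*}
\eta_1&=-\delta_1+o(e^{-\sigma_it}),\\
\dot\eta_1&=\lambda_2(\delta_2-w_2)+o(e^{-\sigma_it}).
\end{align*}
Integrating the second relation over $[t,\infty)$ yields
\[
\delta_1(t)-\lambda_2\int_t^\infty(\delta_2-w_2)\,ds=o(e^{-\sigma_it}).
\]
By hypothesis the left side is $\re(Ce^{-z_0t})$ with $C\neq0$. As $z_0$ is not real, this is a contradiction.

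\textbf{Claim 3: Attainment.}
Let $\nu=(w_1,w_2,\delta_1,\delta_2)$. Near the origin, the closed loop is $\dot\eta=A_\eta\eta+O(|\eta|^2+|\nu|)$ with
\[
A_\eta=\lambda_2\begin{bmatrix}0&-1\\(1+\theta)c^2&-2c\end{bmatrix},
\]
whose eigenvalues are $\lambda_2c(-1\pm\ii\sqrt\theta)$. Fix $r'\in(r,\sigma_*)$. In the Euclidean norm of an eigenbasis, the Dini derivative obeys $D^+|\eta|\le-r'|\eta|+C|\nu|$ while $(\eta,\nu)$ stays in a fixed small ball. Lemma~\ref{lem:decay} gives $|\nu(t)|\le C'e^{-rt}d(0)$ for $d(0)\le1$, so $|\eta(t)|\le C''e^{-rt}d(0)$ until the ball is left. For small $d(0)$ the ball is never left and $u$ stays close to $u^*>0$. Together with Lemma~\ref{lem:decay}, this bounds $d(t)$ as claimed.
\hfill$\Box$\end{pf}

\section{The Speed Limit}\label{sec:limit}

In this section $p$ is a kernel and $0<r<\sigma$. Two lemmas are needed. The first uses the finite maximum age, and the second expresses $F'/F$ through the successive generations.

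\begin{lemma}\label{lem:half}
On the line $\re z=r$ one has $\re\big(F'(z)/F(z)\big)\le A/2$.
\end{lemma}

\begin{pf}
The function $\Theta(z)=e^{A(z-r)}F(2r-z)/F(z)$ is analytic on $\re z\le r$. It has modulus one on the boundary line, where $2r-z=\bar z$. It is also bounded, because
\[
\Theta(z)=\frac{z}{2r-z}\cdot\frac{e^{A(z-r)}\big(f(2r-z)-1\big)}{f(z)-1},
\]
where $|e^{A(z-r)}f(2r-z)|\le f(r)$ and $f(z)\to0$ at infinity. By the Phragm\'en--Lindel\"of principle, $|\Theta|\le1$. The derivative of $\ln|\Theta|$ with respect to $\re z$ is therefore nonnegative on the boundary line, and it equals $A-2\re(F'/F)$ there.
\hfill$\Box$\end{pf}

With $p^{*n}$ the $n$-fold convolution, define
\[
\ell(t)=t\sum_{n\ge1}\frac{p^{*n}(t)}{n},\qquad h(t)=1-\ell(t).
\]
If $P=\max p$, then $p^{*n}(t)\le P^nt^{n-1}/(n-1)!$, and so $0\le\ell(t)\le e^{Pt}-1$. Moreover, $\ell=0$ on $[0,\alpha]$. Call $\Psi:\mathbb R\to\mathbb R$ a \emph{test function} if it is even, continuous and integrable, and has a nonnegative Fourier transform.

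\begin{lemma}\label{lem:test}
One has $e^{rt}h\in L^2(0,\infty)$. Every test function satisfies
\begin{equation}\label{eq:test}
\int_0^\infty h(t)e^{rt}\Psi(t)\,dt\le\frac A2\Psi(0),
\end{equation}
and for every $\xi>0$,
\begin{equation}\label{eq:T}
\int_\xi^\infty\frac{h(t)}t\,dt-\int_0^\xi\frac{\ell(t)}t\,dt=\ln\frac{e^{-\gamma}T}{\xi}.
\end{equation}
\end{lemma}

\begin{pf}
For $\re z<0$, termwise integration gives $\hat\ell=f'/(1-f)$. Hence
\[
\hat h(z)=-\frac1z+\frac{f'(z)}{f(z)-1}=\frac{F'(z)}{F(z)} .
\]
The right side is analytic on $\re z\le r$, and outside a compact set its modulus is at most $1/|z|+2|f'(z)|$. It therefore lies in $H^2_r$, which gives $e^{rt}h\in L^2$ and $h\in L^1$.

A test function can be written as $\Psi(t)=\int e^{\ii\omega t}m(\omega)\,d\omega$, where $m\ge0$ is bounded and $\int m=\Psi(0)$. By Plancherel's identity, the left side of \eqref{eq:test} equals $\int(F'/F)(r+\ii\omega)\,m(\omega)\,d\omega$. Taking real parts and applying Lemma~\ref{lem:half} proves \eqref{eq:test}.

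Integrating $F'/F=\hat h$ over $[-s,0]$ gives
\[
\ln T-\ln F(-s)=\int_0^\infty h(t)\frac{1-e^{-st}}t\,dt .
\]
As $s\to\infty$, one has $sF(-s)=1-f(-s)\to1$ and $\int_0^\xi(1-e^{-st})\,dt/t=\ln(s\xi)+\gamma+o(1)$. Splitting the integral at $\xi$ and using dominated convergence proves \eqref{eq:T}.
\hfill$\Box$\end{pf}

\begin{theorem}[Speed limit]\label{thm:limit}
Every kernel on $[0,A]$ has a finite spectral gap $\sigma$, and
\[
\sinh(\sigma\alpha)\le\sigma A,\qquad\sinh(e^{-\gamma}\sigma T)\le\sigma A .
\]
\end{theorem}

Since $\sigma$ depends only on $p$, the maximum age may be replaced by the last fertile age.

\begin{pf}
It suffices to prove both inequalities with $\sigma$ replaced by an arbitrary $r\in(0,\sigma)$. The second then forces $\sigma<\infty$, and one lets $r\uparrow\sigma$. After a change of the time unit, $r=1$.

\textbf{Claim 1: $\sinh\alpha\le A$.}
Assume $\alpha>0$. Let $\varphi(t)=\cosh(t-\alpha/2)$ on $[0,\alpha]$ and $\varphi=0$ elsewhere, and put $N=\int\varphi^2=(\alpha+\sinh\alpha)/2$. The autocorrelation $\Psi(t)=\int\varphi(s)\varphi(s+t)\,ds$ is a test function supported in $[-\alpha,\alpha]$, with $\Psi(0)=N$. As $h=1$ on $[0,\alpha]$, \eqref{eq:test} gives
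\begin{align*}
AN&\ge\iint e^{|t-s|}\varphi(t)\varphi(s)\,dt\,ds\\
&\ge\iint\big(2\cosh(t-s)-1\big)\varphi(t)\varphi(s)\,dt\,ds\\
&=2N^2-\Big(\int\varphi\Big)^2\ge2N^2-\alpha N=N\sinh\alpha .
\end{align*}
The last line uses the addition formula for $\cosh$, the symmetry of $\varphi$ about $\alpha/2$, and the Cauchy--Schwarz inequality.

\textbf{Claim 2: $\sinh s\le A$ for $s=e^{-\gamma}T$.}
If $s\le1.9$, then $\sinh s\le1.73\,s\le e^\gamma s=T\le A$. Otherwise put $\xi=s-\frac12>1.4$. To combine \eqref{eq:test} with \eqref{eq:T}, a test function is needed that equals $e^{-t}/t$ beyond $\xi$ and is small at the origin.

For $\beta\ge1$ let $m=e^{-\beta\xi}<\frac12$ and
\[
\Psi_\beta(t)=\frac{m}{(1+m)^2}\Big(e^{-\beta|t-\xi|}+2e^{-\beta|t|}+e^{-\beta|t+\xi|}\Big).
\]
Its Fourier transform is a positive multiple of $(1+\cos\omega\xi)/(\beta^2+\omega^2)$, and $0\le\Psi_\beta\le\Psi_\beta(0)\le2m$. For $t\ge0$ one has $\Psi_\beta(t)\le e^{-\beta t}$, with equality for $t\ge\xi$. Therefore $\Psi=\int_1^\infty\Psi_\beta\,d\beta$ is a test function with
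\[
\Psi(0)\le\frac{2e^{-\xi}}\xi,\qquad e^t\Psi(t)\le\frac1t\quad(t>0),
\]
and the second bound is an equality for $t\ge\xi$. Since $\ell\ge0$, Lemma~\ref{lem:test} gives
\begin{align}
\frac{Ae^{-\xi}}{\xi}&\ge\int_0^\xi e^t\Psi\,dt-\int_0^\xi\frac\ell t\,dt+\int_\xi^\infty\frac ht\,dt\notag\\
&=\int_0^\xi e^t\Psi\,dt+\ln\frac s\xi .\label{eq:key}
\end{align}

It remains to estimate the right side. On $[0,\xi]$,
\begin{align*}
\Psi_\beta(t)&=m^2e^{\beta t}+\frac{m(2+m)}{(1+m)^2}\big(e^{-\beta t}-m^2e^{\beta t}\big)\\
&\ge m^2e^{\beta t}+me^{-\beta t}-m^3e^{\beta t},
\end{align*}
because the difference in parentheses is nonnegative and $2+m\ge(1+m)^2$. Integration in $\beta$ gives, with $v=\xi-t$,
\[
e^t\Psi(t)\ge\frac{e^{-2v}}{\xi+v}+\frac{e^{-\xi}}{\xi+t}-\frac{e^{-\xi-2v}}{2\xi+v}.
\]
By Jensen's inequality, the first term has integral at least $1/(2\xi+1)$ over $v\in[0,\infty)$. Its integral over $v\ge\xi$ is at most $e^{-\xi}/(4\xi)$, and so is the integral of the subtracted term. Hence
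\[
\int_0^\xi e^t\Psi\,dt\ge\frac1{2\xi+1}+e^{-\xi}\Big(\ln2-\frac1{2\xi}\Big).
\]
Convexity of $1/t$ gives $\ln(s/\xi)\ge2/(4\xi+1)$. Thus \eqref{eq:key} becomes
\begin{gather*}
A\ge B(\xi)e^\xi+\xi\ln2-\tfrac12\ge B(\xi)e^\xi+0.47,\\
B(\xi)=\frac\xi{2\xi+1}+\frac{2\xi}{4\xi+1}.
\end{gather*}
The function $B$ increases, $B(1.4)>0.79$ and $B(2)>0.83$. For $\xi\le2$ one also has $0.04\,e^\xi<0.47$. So $A\ge0.83\,e^\xi$ for all $\xi>1.4$. Finally $0.83>\sqrt e/2$, whence $A>e^s/2>\sinh s$.
\hfill$\Box$\end{pf}

\section{Kernels That Reach the Limit}\label{sec:fast}

The proof suggests taking $h=1$ on $[0,1]$ and $h=0$ afterwards. This leads to
\[
F(z)=e^{\gamma+E(z)},\qquad E(z)=\int_0^1\frac{e^{zt}-1}t\,dt,
\]
which is the transform of Dickman's function \cite{Tenenbaum}. It has no zeros, but it describes a population of unbounded age. The following family has bounded age.

For $n\ge2$ put $\epsilon=1/n$. Let $D$ be a random point of the simplex $\{D_l\ge0,\ \sum_{l=1}^nD_l=1\}$ with the Dirichlet density $\Gamma(\epsilon)^{-n}\prod_lD_l^{\epsilon-1}$. Each $D_l$ has a density, and therefore so does
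\[
X=\frac1{\max_lD_l}\in[1,n].
\]
Denote the density of $X$ by $p_n$.

\begin{lemma}\label{lem:dirichlet}
For $p=p_n$,
\[
F(z)=\Big(\frac{g(z)}{\Gamma(1+\epsilon)}\Big)^n,\qquad g(z)=\epsilon\int_0^1t^{\epsilon-1}e^{zt}dt,
\]
and $e^{-1/n}<e^{-\gamma}T<1$.
\end{lemma}

\begin{pf}
The $n$-th power equals
\[
\Gamma(\epsilon)^{-n}\int_{[0,1]^n}e^{z\sum_lt_l}\prod_lt_l^{\epsilon-1}\,dt .
\]
Substitute $t=aD$ with $a=\sum_lt_l$. The Jacobian $a^{n-1}$ cancels the factor $a^{n\epsilon-n}$, and the constraint $t\in[0,1]^n$ becomes $X\ge a$. What remains is $\int_0^\infty e^{za}\,\mathbb P(X\ge a)\,da=F(z)$.

In particular $T=\Gamma(1+\epsilon)^{-n}$. By the Weierstrass product,
\[
\ln T-\gamma=n\sum_{l\ge1}\Big(\ln\Big(1+\frac\epsilon l\Big)-\frac\epsilon l\Big),
\]
which lies strictly between $-\pi^2/(12n)$ and $0$.
\hfill$\Box$\end{pf}

\begin{lemma}\label{lem:zerofree}
Let $s>0$ and
\begin{equation}\label{eq:n}
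n=n(s):=\big\lceil E(s)+\ln(1+s)+4\big\rceil .
\end{equation}
Then $\sigma(p)>s$ for $p=p_n$, and for every probability density $p$ on $[0,n]$ sufficiently close to $p_n$ in $L^1$.
\end{lemma}

\begin{pf}
For $p_n$ it suffices to show $\re g(z)>0$ when $z=\rho+\ii\omega$ and $0\le\rho\le s$. Put $\Omega=\max\{1,|\omega|\}$. First,
\begin{equation}\label{eq:g1}
\re g(\ii\omega)\ge(1-3\epsilon)\,\Omega^{-\epsilon}.
\end{equation}
For $|\omega|\le1$, the inequality $\cos\omega t\ge1-t^2/2$ gives the lower bound $1-\epsilon/4$. For $|\omega|>1$, the left side equals $\Omega^{-\epsilon}\epsilon\int_0^\Omega t^{\epsilon-1}\cos t\,dt$. The part over $[0,1]$ is estimated as before, and $|\int_1^\Omega t^{\epsilon-1}\cos t\,dt|\le2$ by the second mean value theorem. This proves \eqref{eq:g1}.

Next, $g(z)-g(\ii\omega)=\epsilon\int_0^1\phi(t)e^{\ii\omega t}dt$, where $\phi(t)=t^\epsilon(e^{\rho t}-1)/t$ is nonnegative and nondecreasing, with $\phi(1)\le e^s-1$. The modulus of the integral is at most $E(s)$ and, after integration by parts, at most $2(e^s-1)/|\omega|$. Comparing coefficients with $E(s)=\sum_{l\ge1}s^l/(l\cdot l!)$ shows $e^s-1\le(1+s)E(s)$. With $R=2(1+s)$, therefore,
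\begin{align*}
|g(z)-g(\ii\omega)|&\le\epsilon E(s)\min\{1,R/\Omega\}\\
&\le\epsilon E(s)(R/\Omega)^\epsilon .
\end{align*}
Combining this with \eqref{eq:g1} and $R^{-\epsilon}\ge1-\epsilon\ln R$ gives
\[
\re g(z)\ge\epsilon\,(R/\Omega)^\epsilon\big(n-3-\ln R-E(s)\big)>0 .
\]

Thus the only zero of $1-\hat p_n$ in $\re z\le s$ is the simple zero at the origin. Its modulus is bounded below on the line $\re z=s$ and outside a large disc in that half-plane. Since $|\hat p-\hat p_n|\le e^{sn}\|p-p_n\|_{L^1}$ there, Rouch\'e's theorem shows that $1-\hat p$ also has exactly one zero in the half-plane when $p$ is close to $p_n$. That zero is the origin.
\hfill$\Box$\end{pf}

Define, with suprema over all $A$ and all kernels on $[0,A]$,
\begin{align*}
S_{\rm mat}(L)&=\sup\{\sigma\alpha:\ A\le L\alpha\},\\
S_{\rm gen}(L)&=\sup\{\sigma T:\ A\le LT\}.
\end{align*}

\begin{theorem}[Sharpness]\label{thm:sharp}
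The following hold.
\begin{enumerate}
\item For every $s>0$ there is a smooth kernel with $\alpha\ge1$, $\sigma>s$ and $A=n(s)$. Here $n(s)\sim2\sinh(s)/s$ as $s\to\infty$.
\item Let $\Lambda=\ln L+\ln\ln L$. As $L\to\infty$,
\begin{align*}
-o(1)&\le S_{\rm mat}(L)-\Lambda\le\ln2+o(1),\\
-o(1)&\le e^{-\gamma}S_{\rm gen}(L)-\Lambda-\gamma\le\ln2+o(1).
\end{align*}
The second line remains true if only smooth, strictly positive kernels are allowed.
\end{enumerate}
\end{theorem}

\begin{pf}
\textbf{Claim 1: Construction.}
Approximate $p_n$ in $L^1$ by smooth densities supported in $[1,n]$, and apply Lemma~\ref{lem:zerofree}. L'H\^opital's rule gives $E(s)\sim e^s/s$, and with it the asymptotics of $n(s)$.

\textbf{Claim 2: Asymptotics.}
If $A\le L\alpha$, Theorem~\ref{thm:limit} shows that $s=\sigma\alpha$ satisfies $\sinh(s)/s\le L$. This implies $s\le\Lambda+\ln2+o(1)$. If $A\le LT$, the same argument applies to $s=e^{-\gamma}\sigma T$, with $e^\gamma L$ in place of $L$.

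For the lower bounds, fix $\varepsilon>0$. With $s=\Lambda-\varepsilon$ one has $n(s)\sim e^{-\varepsilon}L$, so Claim~1 gives $S_{\rm mat}(L)>s$ for large $L$. With $s=\Lambda+\gamma-\varepsilon$ one has $n=n(s)\sim e^{\gamma-\varepsilon}L$. Approximate $p_n$ by a smooth density that is strictly positive on $[0,n]$. By Lemmas~\ref{lem:dirichlet} and~\ref{lem:zerofree}, it can be chosen with $T>e^{\gamma-1/n}$ and $\sigma>s$. For large $L$ it then satisfies $A=n\le LT$ and $e^{-\gamma}\sigma T>se^{-1/n}=s-o(1)$. Let $\varepsilon\downarrow0$.
\hfill$\Box$\end{pf}

If both species have one of these kernels, Part~3 of Theorem~\ref{thm:rate} realizes the rate $s$ locally, with positive harvesting and lumped measurements. The constants $M$ and $d_0$ depend on the kernel, and no uniformity in $s$ is claimed.

Such rates cannot be found from the condition under which the Lyapunov functionals of \cite{KK,Veil} are built. That condition certifies an IDE exponent $r>0$ when, for some $\kappa>0$,
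\begin{equation}\label{eq:cert}
\int_0^A|p(a)-\kappa K(a)|\,e^{ra}\,da<1 .
\end{equation}
The case $r=0$ is Assumption~1 of \cite{Veil}. Every strictly positive kernel satisfies that assumption, with $\kappa=\min p$. By Theorem~\ref{thm:sharp}, $\sigma T$ is therefore unbounded among the kernels admitted in \cite{Veil}.

\begin{proposition}\label{prop:cert}
If a kernel satisfies \eqref{eq:cert} with $\kappa,r>0$, then $rT<2$ and $r\alpha<\ln2$.
\end{proposition}

\begin{pf}
Let $\phi=p-\kappa K$. Since $\phi e^{\kappa a}=-(Ke^{\kappa a})'$ has integral one, \eqref{eq:cert} forces $r<\kappa$. It also gives $|1-\kappa T|=|\int\phi|<1$, so $rT<\kappa T<2$. On $[0,\alpha)$ one has $\phi=-\kappa$, and so $e^{r\alpha}-1\le\kappa(e^{r\alpha}-1)/r<1$.
\hfill$\Box$\end{pf}

\section{Numerical Values}\label{sec:numbers}

Table~\ref{tab:values} evaluates the two explicit bounds for kernels with no births before age one. All the listed rates exceed $\ln2$ and are thus beyond the reach of \eqref{eq:cert}.

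As a further example, suppose that one species reproduces only between the ages of $15$ and $50$ time units. Since $\sinh(3)/3>10/3$, Theorem~\ref{thm:limit} gives $\sigma_*<0.2$. The closed-loop time constant then exceeds five time units, whatever the fertility, mortality and feedback law.

\begin{table}[t]
\centering
\caption{Maximum age for a gap of at least $s$, when $\alpha\ge1$. Necessary values are rounded down.}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
$s$ & 2 & 4 & 6 & 8 & 10\\
\midrule
Necessary, $\sinh(s)/s$ & 1.8 & 6.8 & 33 & 186 & 1101\\
Sufficient, $n(s)$ & 9 & 24 & 90 & 444 & 2496\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In the competition model of \cite{Veil}, the local decay rate can be brought arbitrarily close to the smaller spectral gap of the birth kernels, and no further. The largest gap compatible with a long but finite life has been determined up to a bounded additive term, in units of either the generation time or the maturation age. The remaining uncertainty, an asymptotic factor two in the maximum age, is not resolved here. Age-selective harvesting acts on the waves themselves and is not covered by these bounds.

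\end{document}
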